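# Global Regularity of Optimal Transport onto Star-Shaped Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study when an optimal transport map is a bijection if the target mass is concentrated near one point. Let $V\subset\mathbb R^n$ be a smooth uniformly convex domain with any smooth positive density. Let $W$ be any smooth strictly star-shaped domain, however far from convex. We prove that the Brenier map is a $C^\infty$ diffeomorphism from $\bar V$ onto $\bar W$ when the density on $W$ is a sufficiently narrow Gaussian about a center of $W$. The same holds for a class of concentrated densities that need not be radial or log-concave. Conversely, if $V$ is not convex or $\bar W$ is not star-shaped about the point of concentration, then the map or its inverse is discontinuous. We also show that the optimal map obeys a center matching rule on the boundary, with an error bounded by a multiple of the width of the density.

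**Keywords and phrases:** Optimal Transport Problem, Monge-Ampère equation, Star-Shaped Domain, Center Matching

**Mathematics Subject Classification:** 35J96, 35J25, 35B65, 49Q22

## 1. Introduction

Suppose that one unit of mass is spread with density $f$ over a bounded domain $V\subset\mathbb R^n$, $n\ge2$. We wish to rearrange it into a density $g$ over a bounded domain $W$. Monge's problem with quadratic cost is
$$
\min_{T\#f=g}\int_V|x-T(x)|^2f(x)\,dx. \tag{1}
$$
Its solution is described by the following theorem.

**Theorem 1 (Brenier [2]).** *Problem (1) has a minimizer $T$, unique up to null sets. It is the only map that pushes $f$ forward to $g$ and is the gradient of a convex function $u$.*

If $T=\nabla u$ is a diffeomorphism of the closed domains, then $u$ solves the second boundary value problem
$$
\det D^2u=\frac{f(x)}{g(\nabla u)}\ \text{ in }V,\qquad \nabla u(\partial V)=\partial W. \tag{2}
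$$
Whether $T$ is such a bijection is a basic question. Image deformation requires it, and numerical methods that match boundary points to boundary points, such as [17, 19], take it for granted.

For convex domains the answer is known. Caffarelli [4] proved interior regularity when $W$ is convex. Regularity up to the boundary for uniform convexity of both domains is due to Delanoë [14], Caffarelli [5] and Urbas [26]. The conditions on the boundaries of the convex domains were later relaxed in [10, 13].

The situation is different without convexity. Every nonconvex target carries smooth positive densities for which $T$ is discontinuous [21], and in general one has only partial regularity [16]. Geometric conditions that force a discontinuity in the plane were found in [12]; see [22] for recent work on nonconvex domains. The global smoothness theorems in [9, 11, 23] treat small perturbations of convex domains or of the identity map. Weaker forms of boundary regularity for certain nonconvex sources and convex targets were obtained in [1, 24]. Rakshit and Sen [25] ask which nonconvex targets admit a smooth transport from a given source. For constant densities in the plane, they characterize smoothness by the existence of a boundary parametrization satisfying infinitely many moment conditions. They also give strictly star-shaped targets for which the transport from a disk is discontinuous.

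Our starting point is the work of Lai and Lee [19]. They proposed star-shaped domains as a setting in which (2) can be solved. Their *center matching* heuristic pairs boundary points that lie on the same ray from a center, and they raised the question of how to choose that center. The examples in [25] show that the shape of the domains alone cannot justify this proposal. In this paper, we show that star-shapedness is the right condition once the target mass is concentrated at the center.

A smooth convex domain is *uniformly convex* if its boundary has positive principal curvatures. A smooth domain $W$ is *strictly star-shaped* about $y_0\in W$ if $(y-y_0)\cdot\nu_W(y)>0$ on $\partial W$, where $\nu_W$ is the outer normal. The simplest case of our results is the following.

**Theorem 2.** *Let $V,W\subset\mathbb R^n$ be bounded smooth domains and $y_0\in W$. Let $f$ be any smooth positive probability density on $\bar V$. Let $T_\sigma$ be the optimal map from $f$ to the probability density on $W$ proportional to $\exp(-|y-y_0|^2/2\sigma^2)$.*

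*(a) Suppose that $V$ is uniformly convex and $W$ is strictly star-shaped about $y_0$. Then $T_\sigma$ is a $C^\infty$ diffeomorphism from $\bar V$ onto $\bar W$ for all small $\sigma$. For $x\in\partial V$, the point $T_\sigma(x)$ is within $C\sigma$ of the point where the ray from $y_0$ in the direction $\nu_V(x)$ meets $\partial W$.*

*(b) Suppose that $V$ is not convex, or that $\bar W$ is not star-shaped about $y_0$. Then for all small $\sigma$, the map $T_\sigma$ is not a homeomorphism from $V$ onto $W$.*

No closeness of $W$ to a convex set is assumed, and the source density is arbitrary. Part (a) is also not a perturbation of a nondegenerate solution. Indeed, $T_\sigma$ tends to a constant in measure, and the values of the target density on $\partial W$ differ by exponentially large factors. To our knowledge, this is the first global smoothness theorem that applies to every smooth strictly star-shaped target. Theorem 4 below gives the general version.

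Let us indicate the proof. In the classical estimate of tangential second derivatives, the curvature of $\partial W$ contributes a quadratic term, which has the wrong sign where $W$ is not convex. We absorb this term by using the potential $u$ itself as a barrier. Its oblique derivative on $\partial V$ is $\nu_W\cdot(\nabla u-y_0)$, which is positive precisely because $W$ is strictly star-shaped. Its oscillation is small because the mass is concentrated. So we can multiply the barrier by a large constant at little cost.

Several tools come from earlier work. The continuity method and the estimates in the Appendix follow [26]. Differentiation along affine vector fields adapted to the boundary goes back to [7, 18]. Convexity of $-\log g$ or of $g^{-1/n}$ was used to bound Hessians in [6, 8].

We do not prove convergence of the numerical iterations in [19]. Our assumptions also require $g$ to decrease along rays, so they do not cover a Gaussian added to a constant background.

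Section 2 contains the regularity theorem. Section 3 gives examples, discusses center matching, and proves that the geometric conditions are necessary. The standard steps of the continuity method are given in the Appendix.

## 2. A Regularity Theorem for the Monge-Ampère Equation

The following known result will start our continuation.

**Theorem 3 (Caffarelli [5], Urbas [26]).** *Let $V$ and $W$ be bounded, smooth and uniformly convex, and let $f,g$ be smooth and positive on their closures. Then $u\in C^\infty(\bar V)$, and $\nabla u$ is a diffeomorphism from $\bar V$ onto $\bar W$.*

In this section $V$ is smooth and uniformly convex, $W$ is smooth and strictly star-shaped about $y_0$, and $F=\log f\in C^\infty(\bar V)$. After translating each domain, we have $0\in V$ and $y_0=0$. Then
$$
V=\{2\rho<1\},\qquad W=\{H<1\},
$$
where $\rho$ and $H$ are positively homogeneous of degrees $2$ and $1$. Away from the origin, both are smooth and positive, and $D^2\rho>0$. We put $\nu=\nabla\rho/|\nabla\rho|$, and let $\Pi_y$ be the orthogonal projection onto $y^\perp$.

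Let $g$ be proportional to $e^{-\Psi}$ with $\Psi\in C^\infty(\bar W)$, and put
$$
a(y)=|y|\,|\nabla\Psi(y)|.
$$
We fix $\Lambda\ge1$. The following assumptions say that $g$ is a peak of width $\delta$ at the origin.

**Assumption 1.** $\delta|\nabla\Psi(y)|\le\Lambda(1+|y|/\delta)^\Lambda$ for $y\in\bar W$.

**Assumption 2.** $y\cdot\nabla\Psi(y)\ge 2n+a(y)/\Lambda$ for $y\in\bar W$ with $|y|\ge\delta$.

**Assumption 3.** For $y\in\bar W$ with $|y|\ge\delta$ and all $\eta\in\mathbb R^n$,
$$
D^2\Psi[\eta,\eta]+\frac1n(\nabla\Psi\cdot\eta)^2\ \ge\ a(y)\Big(\frac{|\eta|^2}{\Lambda|y|^2}-\Lambda|\Pi_y\eta|^2\Big).
$$

Assumption 2 implies $a(y)\ge2n$ for $|y|\ge\delta$. Our main result is the following.

**Theorem 4.** *There are positive constants $\delta_0$ and $C$, depending only on $V,W,f,\Lambda$, with the following property. If Assumptions 1–3 hold with $\delta\le\delta_0$, then the Brenier potential $u$ belongs to $C^\infty(\bar V)$, and $\nabla u$ is a diffeomorphism from $\bar V$ onto $\bar W$. Furthermore,*
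$$
\Big|\nabla u(x)-\frac{\nu(x)}{H(\nu(x))}\Big|\le C\delta,\qquad x\in\partial V. \tag{3}
$$

To prove it, we deform a small ball into $W$ along rays. Fix $r_0>0$ with $B_{r_0}\subset W$ and $2\Lambda^2r_0^2\le1$. For $0\le t\le1$, let
$$
H_t(y)=(1-t)\frac{|y|}{r_0}+tH(y),\qquad W_t=\{H_t<1\}.
$$
Then $B_{r_0}=W_0\subset W_t\subset W_1=W$. By a *solution at time $t$* we mean a function $u\in C^\infty(\bar V)$ such that $D^2u>0$ on $\bar V$, $\nabla u$ is a diffeomorphism onto $\bar W_t$, and
$$
\log\det D^2u=F(x)+\Psi(\nabla u)+\lambda\ \text{ in }V,\qquad H_t(\nabla u)=1\ \text{ on }\partial V \tag{4}
$$
for a constant $\lambda$. Necessarily $e^\lambda=\int_{W_t}e^{-\Psi}$. Thus $\nabla u$ transports $f$ to the density $g_t=e^{-\Psi-\lambda}$ on $W_t$.

In Lemmas 1–6, $u$ is a solution at some time $t$, normalized by $\max u=0$, and $\delta$ is sufficiently small. The positive constants $c,C,C_i$ and the bound on $\delta$ depend only on $V,W,f,\Lambda$, unless a dependence on a number $R$ is indicated. We write
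$$
p=\nabla u(x),\qquad a=a(p),\qquad \beta=\nabla H_t(p),\qquad (u^{ij})=(D^2u)^{-1}.
$$

We first show that $u$ is small, and that a large gradient is nearly parallel to $\nu$.

**Lemma 1.** *We have $|u|\le C\delta$. There is $R_0\ge1$ such that, wherever $|p|\ge R_0\delta$,*
$$
\rho(x)\ge\frac14,\qquad \Big|\nu(x)-\frac p{|p|}\Big|^2\le\frac{C\delta}{|p|}. \tag{5}
$$
*On $\partial V$ we have $\beta\cdot p=1$ and $\beta\cdot\nu\ge c$.*

*Proof.* Let $\tilde g(z)=\delta^ng_t(\delta z)$, a probability density on $W_t/\delta$. By Assumption 1,
$$
|\nabla\log\tilde g(z)|\le\Lambda(1+|z|)^\Lambda. \tag{6}
$$
By Assumption 2, $z\cdot\nabla\log\tilde g\le-m$ for $|z|\ge1$, where $m=2n+2n/\Lambda$. Integrating along rays gives $\tilde g(z)\le C\tilde g(0)(1+|z|)^{-m}$, and also $\tilde g\ge c\,\tilde g(0)$ on $B_1$. Since the total mass is one,
$$
c\le\tilde g(0)\le C. \tag{7}
$$
Take $q=n+n/\Lambda$, so that $n<q<m-n$. Then
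$$
\int_V|\nabla u|^qf\,dx=\delta^q\int|z|^q\tilde g\,dz\le C\delta^q.
$$
Morrey's inequality gives $|u|\le C\delta$.

For $p\ne0$, let $x_p\in\partial V$ be the point with normal $p/|p|$. The uniform convexity of $V$ and the convexity of $u$ give
$$
c|p|\,|x_p-x|^2\le p\cdot(x_p-x)\le u(x_p)-u(x)\le C\delta.
$$
This implies (5) when $R_0$ is large.

On $\partial V$ we have $r_0\le|p|\le C$ and $|\beta|\le C$. Euler's identity gives $\beta\cdot p=H_t(p)=1$. Hence $\beta\cdot\nu\ge|p|^{-1}-C\sqrt\delta\ge c$ by (5). $\square$

The region that carries most of the mass is controlled by interior theory.

**Lemma 2.** *For each $R\ge1$ there are $\delta_R,C_R>0$ such that, if $\delta\le\delta_R$, then $|D^2u|\le C_R\delta$ wherever $|p|\le R\delta$.*

*Proof.* Otherwise there are solutions $u_j$ with $\delta_j\to0$ and points $x_j$ such that $|\nabla u_j(x_j)|\le R\delta_j$ and $|D^2u_j(x_j)|/\delta_j\to\infty$. The convex functions
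$$
v_j(z)=\max_{x\in\bar V}\big(x\cdot z-u_j(x)/\delta_j\big)
$$
are uniformly Lipschitz on $\mathbb R^n$, and $v_j(0)$ is bounded by Lemma 1. In $B_{r_0/\delta_j}$ they are smooth and satisfy
$$
\det D^2v_j=\tilde g_j/f(\nabla v_j). \tag{8}
$$
By (6) and (7), on each fixed ball the right-hand side lies between positive constants independent of $j$. A subsequence converges locally uniformly to a convex function $v$ on $\mathbb R^n$, whose Monge-Ampère measure obeys the same local bounds.

Under such bounds, the contact set of $v$ with a supporting plane is either a point or has no extreme point. This is Caffarelli's localization theorem [3]. In the second case the contact set contains a line. Then all subgradients of $v$ lie in a hyperplane, and its Monge-Ampère measure vanishes, which is impossible. So $v$ is strictly convex.

Consequently, for large $j$, the sections of $v_j$ of a fixed small height at points of $\bar B_{R+1}$ lie in $B_{R+2}$. Caffarelli's interior $C^{1,\alpha}$ estimate (cf. [15, Chapter 4]) bounds $v_j$ in $C^{1,\alpha}(B_{R+1})$. The right-hand side of (8) is then uniformly Hölder continuous there, and his interior $C^{2,\alpha}$ estimate bounds $D^2v_j$ on $\bar B_R$. By (8), $(D^2v_j)^{-1}$ is bounded on $\bar B_R$ as well. At the point $z=\nabla u_j(x_j)/\delta_j$ this matrix equals $D^2u_j(x_j)/\delta_j$, a contradiction. $\square$

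In the remaining region we use the maximum principle for the linearized operator
$$
Lw=u^{ij}w_{ij}-\nabla\Psi(p)\cdot\nabla w.
$$
We have $Lu=n-p\cdot\nabla\Psi(p)$, and differentiating (4) gives $Lu_k=F_k$. Hence, for any smooth vector field $\zeta(x)$,
$$
L(\zeta\cdot\nabla u)=u^{ij}\zeta^k_{ij}p_k+\zeta\cdot\nabla F+2\operatorname{div}\zeta-\Psi_i(p)\,\zeta^k_ip_k. \tag{9}
$$
Where $|p|\ge\delta$, the last three terms are bounded by $C(|\zeta|+|D\zeta|)a$, because $a\ge2n$.

**Lemma 3.** *After enlarging $R_0$, there is $C_1$ such that the function*
$$
b=(2\rho-1)\,x\cdot\nabla u-C_1u
$$
*satisfies*
$$
|b|\le C\delta\quad\text{and}\quad Lb\ge a+c|p|\sum_iu^{ii}\quad\text{where }|p|\ge R_0\delta,\qquad \beta\cdot\nabla b\le-1\ \text{ on }\partial V.
$$

*Proof.* For $\zeta=(2\rho-1)x$ we have
$$
\zeta^k_{ij}p_k=2(x\cdot p)\rho_{ij}+2(\rho_ip_j+\rho_jp_i).
$$
If $\rho(x)\ge1/4$ and $p=|p|\nu(x)$, then $x\cdot p\ge c|p|$ and this matrix is at least $c|p|I$. By (5), both facts remain true with a smaller $c$ for the actual gradient, once $R_0$ is large. Assumption 2 gives $L(-u)\ge a/\Lambda$. So (9) yields
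$$
Lb\ge c|p|\sum_iu^{ii}+(C_1/\Lambda-C)a.
$$
On $\partial V$, the identity $\beta\cdot p=1$ gives
$$
\beta\cdot\nabla b=2(\beta\cdot\nabla\rho)(x\cdot p)-C_1\le C-C_1.
$$
We choose $C_1$ large.

Finally, let $s=\sqrt{2\rho(x)}$, so that $x/s\in\partial V$. By convexity,
$$
0\le(1-s^2)\,x\cdot p\le2(s^{-1}-1)\,x\cdot p\le2\big(u(x/s)-u(x)\big)\le C\delta.
$$
Together with Lemma 1, this gives $|b|\le C\delta$. $\square$

We now define the second order quantity to be estimated. For $x\in\bar V\setminus\{0\}$, let
$$
\mathcal S(x)=\{\xi:\ \nabla\rho(x)\cdot\xi=0,\ D^2\rho(x)[\xi,\xi]=2\rho(x)\},
$$
$$
Q(x)=\max_{\xi\in\mathcal S(x)}D^2u(x)[\xi,\xi],\qquad E(x)=Q(x)-x\cdot\nabla u(x).
$$
When $V$ is a ball, $E$ is the largest second derivative of $u$ along great circles of the spheres about the origin. For a general $V$, the next lemma supplies a replacement for rotations. It is important that the vector field is linear.

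**Lemma 4.** *Let $x_0\in\bar V$ with $\rho(x_0)\ge1/4$, and let $\xi\in\mathcal S(x_0)$. There is a matrix $M$ with $|M|\le C$ and $Mx_0=\xi$ such that:*

*(i) $k(x):=Mx\cdot\nabla\rho(x)=O(|x-x_0|^3)$;*

*(ii) the function $D^2\rho(x)[Mx,Mx]/\rho(x)$ has zero gradient at $x_0$;*

*(iii) $(M^2+I)x_0\cdot\nabla\rho(x_0)=0$.*

*Proof.* At $x_0$, put $\ell=\nabla\rho$, $G=D^2\rho$ and $N=D^3\rho[\xi,\cdot,\cdot]$. Homogeneity gives $Gx_0=\ell$, $Nx_0=0$ and $\ell\cdot x_0=2\rho$. Also $G\xi\cdot x_0=\ell\cdot\xi=0$. Define $M$ by
$$
GM=-\frac12N+\frac1{2\rho}\big((G\xi)\ell^\top-\ell(G\xi)^\top\big).
$$
Then $|M|\le C$, and direct multiplication gives
$$
Mx_0=\xi,\qquad M^\top\ell=(GM)^\top x_0=-G\xi,\qquad GM+M^\top G=-N.
$$
At $x_0$ we therefore have $k=0$, $\nabla k=M^\top\ell+G\xi=0$ and $D^2k=N+GM+M^\top G=0$. This is (i).

The gradient of $D^2\rho(x)[Mx,Mx]$ at $x_0$ is
$$
N\xi+2(GM)^\top\xi=\frac{G\xi\cdot\xi}{\rho}\,\ell,
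$$
which gives (ii). Finally, $M^2x_0\cdot\ell=\xi\cdot M^\top\ell=-2\rho=-x_0\cdot\ell$, which is (iii). $\square$

We put $\kappa=0$ if $t=0$, and $\kappa=1$ if $t>0$.

**Lemma 5.** *Let $x_0\in\bar V$ and $|\nabla u(x_0)|\ge R_0\delta$. Near $x_0$ in $\bar V$ there is a smooth function $e\le E$ with $e(x_0)=E(x_0)$, such that at $x_0$*
$$
Le\ge-Ca(1+\kappa Q^2)-CQ\sum_iu^{ii}\qquad\text{if }x_0\in V, \tag{10}
$$
$$
\beta\cdot\nabla e\le C(1+Q+\kappa Q^2)\qquad\text{if }x_0\in\partial V. \tag{11}
$$

*Proof.* Let $\xi\in\mathcal S(x_0)$ attain $Q(x_0)$, and take $M$ and $k$ from Lemma 4. Near $x_0$, define
$$
X=Mx-\frac{k}{2\rho}\,x,\qquad \mu=\frac{2\rho}{D^2\rho[X,X]},\qquad e=\mu\,D^2u[X,X]-x\cdot\nabla u.
$$
Since $\sqrt\mu\,X\in\mathcal S(x)$, we have $e\le E$, with equality at $x_0$. By (i) and (ii), $\mu(x_0)=1$, $\nabla\mu(x_0)=0$ and $|D^2\mu(x_0)|\le C$.

Extend $u$ smoothly beyond $\bar V$, and put $u_s(x)=u(\exp(sM)x)$. Its first two derivatives in $s$ at $s=0$ are
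$$
\dot u=Mx\cdot\nabla u,\qquad \ddot u=D^2u[Mx,Mx]+M^2x\cdot\nabla u.
$$
Hence
$$
e=\ddot u-(M^2+I)x\cdot\nabla u+Q(x_0)(\mu-1)+O(|x-x_0|^3). \tag{12}
$$
The remainder is smooth and does not affect the first two derivatives at $x_0$.

Let $P(s)=(\nabla u)(\exp(sM)x_0)$ and $\eta=\dot P(0)=D^2u(x_0)\xi$. Since $\nabla u_s(x_0)=\exp(sM^\top)P(s)$,
$$
\nabla\ddot u(x_0)=\ddot P(0)+2M^\top\eta+(M^\top)^2p. \tag{13}
$$
For every unit vector $\tau\perp\nu(x_0)$, the Cauchy-Schwarz inequality for $D^2u$ gives $|\tau\cdot\eta|\le CQ$. That is,
$$
|\Pi_\nu\eta|\le CQ. \tag{14}
$$

*The interior case.* By (4), at $x_0$,
$$
\log\det D^2u_s=2s\operatorname{tr}M+F(\exp(sM)x_0)+\Psi(P(s))+\lambda.
$$
Differentiating once and twice at $s=0$, we obtain
$$
u^{ij}\dot u_{ij}=\nabla\Psi\cdot\eta+O(1),
$$
$$
u^{ij}\ddot u_{ij}=u^{ik}u^{jl}\dot u_{ij}\dot u_{kl}+D^2\Psi[\eta,\eta]+\nabla\Psi\cdot\ddot P(0)+O(1),
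$$
where the terms $O(1)$ are bounded by $C$. The trace inequality gives
$$
u^{ik}u^{jl}\dot u_{ij}\dot u_{kl}\ge\frac1n(u^{ij}\dot u_{ij})^2\ge\frac1n(\nabla\Psi\cdot\eta)^2-C|\nabla\Psi||\eta|.
$$
Using (13), $|\nabla\Psi|=a/|p|$ and Assumption 3, we find
$$
L\ddot u\ge a\Big(\frac{|\eta|^2}{\Lambda|p|^2}-\Lambda|\Pi_p\eta|^2-\frac{C|\eta|}{|p|}-C\Big). \tag{15}
$$
We claim that
$$
\Lambda|\Pi_p\eta|^2\le\frac{|\eta|^2}{2\Lambda|p|^2}+C\kappa Q^2. \tag{16}
$$
For $t=0$ this follows from $|p|\le r_0$ and the choice of $r_0$. For $t>0$, we use (5), (14) and $|p|\le C$ to get
$$
|\Pi_p\eta|^2\le CQ^2+C\delta\,|\eta|^2/|p|^2,
$$
which implies (16) for small $\delta$.

By (15), (16) and Young's inequality, $L\ddot u\ge-Ca(1+\kappa Q^2)$. The field $(M^2+I)x$ is linear, so (9) bounds $L$ of the second term in (12) by $Ca$ in absolute value. The third term contributes $Qu^{ij}\mu_{ij}\ge-CQ\sum_iu^{ii}$. This proves (10).

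*The boundary case.* Near $x_0$, the function $H_t(\nabla u)-1$ is a smooth multiple of $2\rho-1$. By (i), $2\rho(\exp(sM)x_0)-1=O(s^4)$. Therefore $H_t(P(s))=1+O(s^4)$, and so
$$
\beta\cdot\eta=0,\qquad \beta\cdot\ddot P(0)=-D^2H_t[\eta,\eta].
$$
The first identity, together with $\beta\cdot\nu\ge c$ and (14), gives $|\eta|\le CQ$. Since $H_0$ is convex, the second gives $\beta\cdot\ddot P(0)\le C\kappa Q^2$. By (13),
$$
\beta\cdot\nabla\ddot u\le C(1+Q+\kappa Q^2).
$$
The vector $D^2u\,\beta$ is the gradient of $H_t(\nabla u)$, so it is parallel to $\nu$. By (iii), it is orthogonal to $(M^2+I)x_0$. The derivative of the second term in (12) in the direction $\beta$ is thus $-(M^2+I)\beta\cdot p$, which is bounded by $C$. The third term has zero gradient at $x_0$. This proves (11). $\square$

We can now derive the main estimate. Let $E_*=\sup_{\bar V\setminus\{0\}}E$. This number is nonnegative, since $E(x)\to0$ as $x\to0$, and it depends continuously on $u\in C^2(\bar V)$.

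**Lemma 6.** *There is $C_4$ such that every solution satisfies*
$$
E_*\le C_4\,\delta\,(1+\kappa E_*^2). \tag{17}
$$

*Proof.* Let $R\ge R_0$ be a number to be chosen, and suppose that $\delta\le\delta_R$ and $R\delta<r_0$. The compact set
$$
D=\{x\in\bar V:|\nabla u(x)|\ge R\delta\}
$$
contains a neighborhood of $\partial V$ in $\bar V$. By Lemma 2,
$$
E\le C_R'\delta\quad\text{wherever }|p|\le R\delta. \tag{18}
$$
On $D$ we have $Q\le E_*+C|p|$. Hence
$$
\frac Q{|p|}\le C+\frac{E_*}{R\delta},\qquad Q\le C\Big(1+\frac{E_*}{R\delta}\Big),\qquad Q^2\le C(1+E_*^2),
$$
with $C$ independent of $R$. Put
$$
B=C_2\Big(1+\frac{E_*}{R\delta}+\kappa E_*^2\Big),
$$
and let $x_0$ be a maximum point of $E+Bb$ on $D$.

Suppose that $|\nabla u(x_0)|>R\delta$. With $e$ from Lemma 5, the function $e+Bb$ has a local maximum at $x_0$ relative to $\bar V$. We choose $C_2$ large, independently of $R$. If $x_0\in V$, then Lemma 3 and (10) give
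$$
L(e+Bb)\ge a\big(B-C(1+\kappa Q^2)\big)+(cB|p|-CQ)\sum_iu^{ii}>0,
$$
which is impossible at an interior maximum. If $x_0\in\partial V$, then Lemma 3 and (11) give
$$
\beta\cdot\nabla(e+Bb)\le C(1+Q+\kappa Q^2)-B<0,
$$
which is impossible because $\beta$ points out of $V$.

So $|\nabla u(x_0)|=R\delta$. From (18) and $|b|\le C\delta$ we conclude that
$$
E_*\le C_R'\delta+2B\max_D|b|\le C_R'\delta+C_3\Big(\delta+\frac{E_*}R+\kappa\delta E_*^2\Big),
$$
where $C_3$ is independent of $R$. We now fix $R=\max\{R_0,2C_3\}$ and absorb the term $C_3E_*/R$ into the left-hand side. $\square$

*Proof of Theorem 4.* Take $\delta_0$ so small that the lemmas apply and $4C_4\delta_0\le1$. By (17), every solution satisfies
$$
E_*\le1\quad\Longrightarrow\quad E_*\le2C_4\delta\le\tfrac12. \tag{19}
$$
Let $J$ be the set of $t\in[0,1]$ for which there is a solution with $E_*\le1$.

Theorem 3 gives a solution at $t=0$. There $\kappa=0$, so (17) gives $E_*\le C_4\delta$, and $0\in J$. By Lemma 7 in the Appendix, a solution at time $t$ continues to nearby times, continuously in $C^2(\bar V)$. So (19) shows that $J$ is open in $[0,1]$.

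For $t\in J$, Lemma 1 gives $\beta\cdot\nu\ge c$ on $\partial V$. The bound $E_*\le1$ gives $D^2u[\tau,\tau]\le C$ for unit tangent vectors $\tau$ of $\partial V$. By Lemma 8 in the Appendix, these solutions are bounded in every $C^k(\bar V)$, and their Hessians are uniformly positive. Any limit of them is again a solution with $E_*\le1$, so $J$ is closed.

Thus $1\in J$. By Theorem 1, the solution at $t=1$ is the Brenier potential. This proves the first assertion.

It remains to prove (3). Intersect $\partial V$ with any two-dimensional plane through the origin, and parametrize the resulting closed curve $\gamma$ so that $|\gamma\wedge\gamma'|=1$. Its speed and its period lie between $c$ and $C$. Moreover, $\gamma''$ is parallel to $\gamma$. Differentiating $2\rho(\gamma)=1$ twice gives $\gamma''=-D^2\rho[\gamma',\gamma']\gamma$. By (19),
$$
(u\circ\gamma)''=D^2u[\gamma',\gamma']-D^2\rho[\gamma',\gamma']\,\gamma\cdot\nabla u\le D^2\rho[\gamma',\gamma']\,E_*\le C\delta.
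$$
The periodic function $(u\circ\gamma)'$ vanishes somewhere. Integrating forward and backward from a zero gives $|(u\circ\gamma)'|\le C\delta$.

Every tangent direction of $\partial V$ is tangent to such a curve, so $|\Pi_\nu p|\le C\delta$ on $\partial V$. Since $p\cdot\nu\ge c$ by (5), the direction $\hat p=p/|p|$ is within $C\delta$ of $\nu$. Finally $p=\hat p/H(\hat p)$, and (3) follows. $\square$

## 3. Examples and Consequences

This section has three parts. We first check the assumptions for some standard densities. We then compare (3) with center matching. Finally, we prove that the geometric conditions are necessary.

### 3.1 Admissible Densities

**Example 1.** Let $\Psi=|y|^2/2\sigma^2$. Then $a=y\cdot\nabla\Psi=|y|^2/\sigma^2$ and $D^2\Psi=a|y|^{-2}I$. Assumptions 1–3 hold with $\delta=2\sqrt n\,\sigma$ and $\Lambda=4n$. This proves Theorem 2(a).

**Example 2.** Let $g$ be proportional to $g_0e^{-N\Phi}$, where $g_0,\Phi\in C^\infty(\bar W)$ and $g_0>0$. Assume that
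$$
\nabla\Phi(0)=0,\qquad D^2\Phi(0)>0,\qquad y\cdot\nabla\Phi(y)>0\ \text{ for }y\ne0.
$$
The function $\Phi$ need not be convex, and neither need its sublevel sets. We claim that Theorem 4 applies for all large $N$.

Here $\Psi=N\Phi-\log g_0$. Take $\delta=C_0N^{-1/2}$. For large $N$ and $|y|\ge\delta$, both $a$ and $y\cdot\nabla\Psi$ are comparable to $N|y|^2\ge C_0^2$. This gives Assumption 2 if $C_0$ is large. Assumption 1 follows from $|\nabla\Psi|\le C(N|y|+1)$.

In a fixed ball about the origin we have $D^2\Psi\ge cNI$, which gives Assumption 3 there. Outside this ball, the vector $\nabla\Psi/N$ is bounded and its radial component is at least $c$. Therefore
$$
|\eta|^2\le CN^{-2}(\nabla\Psi\cdot\eta)^2+C|\Pi_y\eta|^2.
$$
Since $|D^2\Psi|\le CN$, it follows that
$$
D^2\Psi[\eta,\eta]\ge N|\eta|^2-\frac CN(\nabla\Psi\cdot\eta)^2-CN|\Pi_y\eta|^2.
$$
This gives Assumption 3 for large $N$, with $\Lambda$ independent of $N$.

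**Example 3.** Exponential decay is not needed. Let $g$ be proportional to $(\varepsilon^2+|y|^2)^{-m/2}$ with $m>2n$. Then
$$
a=y\cdot\nabla\Psi=\frac{m|y|^2}{\varepsilon^2+|y|^2},
$$
$$
D^2\Psi+\frac1n\nabla\Psi\nabla\Psi^\top=\frac{a}{|y|^2}\Big(I+\Big(\frac mn-2\Big)\frac{yy^\top}{\varepsilon^2+|y|^2}\Big).
$$
The assumptions hold with $\delta=C_0\varepsilon$, where $C_0$ and $\Lambda$ depend only on $m$ and $n$. So the optimal map is a diffeomorphism for all small $\varepsilon$.

Applying Theorem 4 to any one of these examples gives a statement about the domains alone.

**Corollary 1.** *Every bounded smooth strictly star-shaped domain $W$ is the image of every bounded smooth uniformly convex domain $V$ under the gradient of a function $u\in C^\infty(\bar V)$ with $D^2u>0$ on $\bar V$.*

In particular, any smooth positive density $g$ on $\bar W$, including the constant one, is reached by a smooth optimal map from the density $g(\nabla u)\det D^2u$ on $\bar V$.

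### 3.2 The Center Matching Rule

The heuristic in [19] sends $x\in\partial V$ to the point of $\partial W$ that lies in the direction $x-x_0$ from $y_0$, where $x_0$ is a center of $V$. By (3), the optimal map for a concentrated target follows the same rule up to $O(\delta)$, with $x-x_0$ replaced by the normal $\nu(x)$. The two rules coincide exactly when $V$ is a ball centered at $x_0$. In that case the heuristic is asymptotically exact for every smooth strictly star-shaped $W$ and every smooth positive source density.

Estimate (3) also identifies the center in this regime: it is the point where the target mass concentrates. The next subsection shows that the position of this point matters.

### 3.3 Necessity of the Geometric Conditions

The converse needs none of Assumptions 1–3.

**Theorem 5.** *Let $V,W$ be bounded domains with $C^1$ boundaries, and let $0\in W$. Let $f$ and $g_j$ be probability densities on $V$ and $W$, each bounded between two positive constants, which may depend on $j$. Suppose that $g_j$ converges weakly to the point mass at $0$.*

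*(a) If $V$ is not convex, then for all large $j$ the optimal map from $g_j$ to $f$ has no continuous representative on $W$.*

*(b) If $V$ is convex and $\bar W$ is not star-shaped about $0$, then for all large $j$ the optimal map from $f$ to $g_j$ has no continuous representative on $V$.*

*Proof.* Choose Brenier potentials $u_j$ that are convex and uniformly Lipschitz on $\mathbb R^n$ and vanish at a fixed point of $V$. Let $K$ be the convex hull of $\bar V$. Since
$$
\int_V|\nabla u_j|f=\int_W|y|g_j\to0,
$$
every locally uniform limit of the $u_j$ vanishes on $V$. By convexity it vanishes on $K$. So $u_j\to0$ uniformly on $K$.

The optimal map from $g_j$ to $f$ is the gradient of
$$
v_j(y)=\max_{x\in K}\big(x\cdot y-u_j(x)\big).
$$
Recall that a convex function is $C^1$ on any open set where its gradient has a continuous representative.

(a) There is a point $x_0$ in the interior of $K$ that does not belong to $\bar V$. Choose $y_j\in\partial u_j(x_0)$. Then $y_j\to0$, so $y_j\in W$ for large $j$. Also $x_0\in\partial v_j(y_j)$. If $v_j$ were $C^1$ on $W$, then $\nabla v_j(W)\subset\bar V$, and hence $x_0\in\bar V$. This is a contradiction.

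(b) There are $y\in W$ and $0<s<1$ such that $p=sy\notin\bar W$. Suppose that $u_j\in C^1(V)$ along a subsequence. Then $\nabla u_j(V)\subset\bar W$, so the maximum defining $v_j(p)$ is attained at a point $x_j\in\partial V$.

Every limit point of the $x_j$ maximizes $x\cdot p$ over $\bar V$. Hence $\nu_V(x_j)\to p/|p|$. Since $V$ is convex, $x_j$ also attains the maximum defining $v_j(p+r\nu_V(x_j))$ for every $r\ge0$. Thus $v_j$ is affine on this ray, and for large $j$ the ray passes through $W$ near $y$.

On the other hand, $\nabla v_j$ has the convex target $V$, and both densities are bounded above and below. By Caffarelli's theorem [4], $v_j$ is not affine on any segment in $W$. This is a contradiction. $\square$

Theorem 5 proves Theorem 2(b).

**Example 4.** Let $V$ be the unit disk with any smooth positive density, and let $W$ be the flower $r<1+\frac9{10}\cos5\theta$. For a narrow Gaussian at the origin, the optimal map is a diffeomorphism of the closed domains. The point $(1.8,0)$ also lies in $W$, but the segment from it to the tip of a neighboring petal leaves $\bar W$. So for a narrow Gaussian at this point, the optimal map between the same two domains is discontinuous.

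## 4. Appendix

We give the two standard steps of the continuity method, following [26], in order to show that they do not use the convexity of $W_t$. Here $\Psi$ is fixed and extended smoothly to $\mathbb R^n$. Constants may now depend on $\Psi$, but not on $t$.

**Lemma 7.** *Let $u$ be a solution at time $t_0$ with $\beta\cdot\nu>0$ on $\partial V$. Then there are solutions for all $t\in[0,1]$ near $t_0$, and they tend to $u$ in $C^2(\bar V)$ as $t\to t_0$.*

*Proof.* Regard (4) as an equation for $(u,\lambda)\in C^{2,\alpha}(\bar V)\times\mathbb R$, with $\int_Vu$ fixed. Its linearization is
$$
(w,\dot\lambda)\mapsto(Lw-\dot\lambda,\ \beta\cdot\nabla w)\in C^\alpha(\bar V)\times C^{1,\alpha}(\partial V),\qquad \int_Vw=0.
$$
By the Schauder theory for oblique derivative problems, this operator is Fredholm of index zero. If $(w,\dot\lambda)$ is in its kernel, then $Lw$ has one sign. The strong maximum principle and Hopf's lemma show that $w$ is constant, so $w=0$ and $\dot\lambda=0$.

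The implicit function theorem now solves (4) for $t$ near $t_0$, and the solutions are smooth by Schauder theory. Their Hessians are positive on the convex set $\bar V$, so their gradients are diffeomorphisms onto their images. The image of $\partial V$ is open and closed in the connected hypersurface $\partial W_t$. Therefore the image of $\bar V$ is $\bar W_t$. $\square$

**Lemma 8.** *Consider solutions with $\max u=0$ that satisfy $\beta\cdot\nu\ge c$ and $D^2u[\tau,\tau]\le C$ on $\partial V$, for all unit tangent vectors $\tau$. They are uniformly bounded in every $C^k(\bar V)$, and their Hessians are uniformly positive.*

*Proof.* The gradient is bounded, and (4) gives $c\le\det D^2u\le C$. Let $m=\max_{\bar V}|D^2u|$, where $|\cdot|$ is the operator norm.

We first reduce the estimate of $m$ to the boundary. Suppose that
$$
\log D^2u[\xi,\xi]+\frac A2|\nabla u|^2
$$
attains its maximum over $x\in\bar V$ and $|\xi|=1$ at an interior point. Choose coordinates in which $D^2u$ is diagonal there and $\xi=e_1$. Differentiating (4) twice gives
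$$
Lu_{11}\ge\sum_{i,j}\frac{u_{1ij}^2}{u_{ii}u_{jj}}-C-Cu_{11}^2.
$$
The terms with $j=1$ cancel the negative gradient term in $L\log u_{11}$. Also $L(|\nabla u|^2/2)=\Delta u+p\cdot\nabla F$. Hence
$$
0\ge-\frac C{u_{11}}-Cu_{11}+A(u_{11}-C).
$$
For a large fixed $A$, this bounds $u_{11}$. In all cases,
$$
m\le C\Big(1+\max_{\partial V}|D^2u|\Big). \tag{20}
$$

Next, smooth $H_t$ inside $B_{r_0/2}$ and put $\varphi=H_t(\nabla u)-1$, which vanishes on $\partial V$. Differentiating (4) once gives $|u^{ij}\varphi_{ij}|\le C(1+|D^2u|)$. The determinant bounds imply $|D^2u|\ge c$ and $\sum_iu^{ii}\ge c|D^2u|^{1/(n-1)}$. With $\theta=(n-2)/(n-1)$, we obtain
$$
|u^{ij}\varphi_{ij}|\le Cm^\theta\sum_iu^{ii}.
$$
We compare $\varphi$ with $\pm Cm^\theta$ times a smooth uniformly convex defining function of $V$. This gives
$$
|D^2u\,\beta|=|\nabla\varphi|\le Cm^\theta\quad\text{on }\partial V.
$$
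Every unit vector is the sum of a bounded tangent vector and a bounded multiple of $\beta$. Since $D^2u>0$, it follows that $|D^2u|\le C(1+m^\theta)$ on $\partial V$. As $\theta<1$, (20) gives $m\le C$. The determinant bound then gives $D^2u\ge cI$.

Problem (4) is now uniformly elliptic, concave in the Hessian, and uniformly oblique. For smooth problems with these properties, the theorem of Lieberman and Trudinger [20] turns a $C^2(\bar V)$ bound into a $C^{2,\alpha}(\bar V)$ bound. Schauder theory gives the higher derivatives. $\square$
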